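# A Short Proof of the Guarantees of a Corrected Index for OPAC Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Guha, Gunopulos, Koudas, Srivastava and Vlachos index a relation for queries that maximize one sum subject to upper bounds on $n$ other sums. Their main result says that algorithm *GeneratePartitions* covers every feasible query, returns $\epsilon,\epsilon'$-accurate answers, and stores $O((\log D/\epsilon)^n)$ rectangles. Here $n$ is fixed, $\epsilon\le 1$, and $D\ge 2$ bounds the sums.

We prove all three guarantees in a few lines, for positive profits and attribute values that are $0$ or at least $1$. One choice of a minimal vector replaces the invariant on the algorithm's queue, and one chain of inequalities replaces the case analysis for accuracy. The proof applies to the algorithm as its authors explain it in their text, which requires two corrections to the control flow of their pseudocode. We show that coverage fails if either correction is omitted.

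## 1 Introduction

A database user may want a set of tuples that fits several budgets and is as profitable as possible. Each such request is a multi-attribute knapsack problem, and successive requests often differ only in their budgets. Guha et al. [3] studied these requests as OPAC (*optimization under parametric aggregation constraints*) queries. They proposed solving a limited number of them in advance and reusing the solutions.

**Example 1** A warehouse holds two crates.

| Crate | Weight | Volume | Profit |
|---|---|---|---|
| $t_1$ | 2 | 2 | 1 |
| $t_2$ | 14 | 14 | 2 |

Suppose that errors of a factor of two are tolerated. The query with budgets $(12,12)$ can reuse the solution $\{t_1,t_2\}$ of the larger query $(16,16)$, because the budgets are close. The query $(3,3)$ can reuse the solution $\{t_1\}$ of the smaller query $(2,2)$, because the profits are close. ■

Algorithm *GeneratePartitions* of [3] uses both kinds of reuse to cover the budget space with rectangles whose sizes adapt to the data. Its analysis, Theorems 2–4 of [3], is the main result of that paper. The analysis tracks the region that remains to be covered as a queue evolves, and it treats the two kinds of reuse separately.

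This note contributes the following.

- We give a shorter proof, for positive profits and attribute values that are $0$ or at least $1$. It considers a single query, never refers to the state of the queue, and handles both kinds of reuse at once. It relies on no outside result.
- We show that the coverage claim is false for the pseudocode as printed, for two independent reasons. Our theorem is about the algorithm with these two faults corrected.

We know of no earlier proof of the guarantees for *GeneratePartitions* other than that of [3]. The weaker assertion that *some* small family of solutions serves all queries already has a one-paragraph proof by a fixed grid [4, 7]. We do not improve on that paragraph, and our size bound uses the same count. The fixed-grid argument does not show that the adaptive rectangles cover the queries or answer them accurately. Those are the parts we simplify.

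Section 2 fixes notation and Section 3 states the requirements on the index. Section 4 gives the algorithm and the proof. Section 5 examines the printed pseudocode, Section 6 discusses earlier work, and Section 7 concludes.

## 2 Definitions

Each tuple $t$ of a finite relation $R$ has a vector $w(t)$ of $n$ attribute values and a profit $p(t)>0$. Tuples of zero profit never help and can be deleted beforehand. For $S\subseteq R$, let $w(S)$ and $p(S)$ be the sums over $S$. Let $D\ge 1$ bound every coordinate of $w(R)$.

As in Theorem 4 of [3], we first take all attribute values to be at least $1$. Section 4.4 admits zeros.

Vectors are compared coordinatewise. We say that $c$ *dominates* $q$ if $q\le c$, and write $[\ell,c]$ for the rectangle $\{q:\ell\le q\le c\}$.

**Definition 1 (Query)** A query is a vector $q\in[0,D]^n$. Its value is
$$V(q)=\max\{p(S): S\subseteq R,\ w(S)\le q\},$$
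and a set attaining the maximum is a *solution* of $q$. The query is *feasible* if at least one tuple fits its budgets, that is, if $V(q)>0$. ■

**Observation 1** If $q\le c$ then $V(q)\le V(c)$, since a set that fits $q$ also fits $c$. In particular, a query that dominates a feasible query is feasible. ■

## 3 Problem Statement

Fix $\epsilon,\epsilon'>0$ and put
$$\rho=1+\epsilon,\qquad m=1+\lfloor\log_\rho D\rfloor .$$
For $\epsilon\le1$ we have $\log_2\rho\ge\epsilon$, so $m\le 1+(\log_2 D)/\epsilon$. We use the notion of accuracy from [3].

**Definition 2 (Accurate Answer)** A vector $C$, together with a solution of $C$, is an *$\epsilon,\epsilon'$-accurate answer* to $q$ if
$$C\le\rho\, q\qquad\text{and}\qquad V(q)<(1+\epsilon')V(C).$$ ■

**Problem 1** Build a small collection of rectangles, each labelled with a vector and a solution of that vector. Every feasible query must lie in some rectangle, and each label must be an accurate answer to every query in its rectangle. ■

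As in [3], preprocessing may solve knapsack instances exactly. Any exact method will do, since the guarantees concern the index and not the cost of the solver.

## 4 Answering OPAC Queries

### 4.1 Preprocessing the Relation

For a feasible vector $c$, let $k\ge0$ be the largest integer such that
$$V(c)<(1+\epsilon')\,V(c/\rho^{k}). \tag{1}$$
It exists because (1) holds for $k=0$ and fails once $c/\rho^k$ has a coordinate below $1$. Put
$$C=c/\rho^{k},\qquad \ell=c/\rho^{\max(k,1)}. \tag{2}$$
The *rectangle* of $c$ is $[\ell,c]$, and its *label* is $C$ with a solution of $C$. The *front* of $c$ consists of $n$ vectors, the $i$-th of which is $c$ with $c_i$ lowered to $\ell_i$.

These formulas describe procedure *LocateSolution* of [3]. That procedure divides by $\rho$ until (1) first fails, and by Observation 1 this finds the largest $k$. Its two branches are $k\ge1$, where the label is the lower corner, and $k=0$, where it is the upper corner.

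```
Algorithm GeneratePartitions
  put (D, ..., D) in the queue
  while the queue is not empty
      remove a vector c                        // c is "visited"
      if c is feasible
          store the rectangle of c with its label,
              unless a stored rectangle contains it
          queue each vector in the front of c
              that has not been queued before
```
Figure 1: The algorithm of [3], with the corrections explained in Section 5.

### 4.2 Query Answering

To answer $q$, find any stored rectangle containing $q$, for instance with an R-tree, and return its label. If there is none, report that $q$ is infeasible.

**Example 2** Take the relation of Example 1, with $D=16$ and $\epsilon=\epsilon'=1$. Four of the visited vectors are shown below. Each after the first belongs to the front of the preceding one.

| $c$ | $k$ | Rectangle | $C$ | Front |
|---|---|---|---|---|
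| $(16,16)$ | 0 | $[8,16]\times[8,16]$ | $(16,16)$ | $(8,16),(16,8)$ |
| $(8,16)$ | 2 | $[2,8]\times[4,16]$ | $(2,4)$ | $(2,16),(8,4)$ |
| $(8,4)$ | 1 | $[4,8]\times[2,4]$ | $(4,2)$ | $(4,4),(8,2)$ |
| $(4,4)$ | 1 | $[2,4]\times[2,4]$ | $(2,2)$ | $(2,4),(4,2)$ |

The first row answers the query $(12,12)$, and the last answers $(3,3)$. ■

### 4.3 Correctness and Completeness

Parts (a), (b) and (c) below correspond to Theorems 4, 2 and 3 of [3], respectively.

**Theorem 1** *Let all profits be positive and all attribute values be at least $1$. For any $\epsilon,\epsilon'>0$ and any queue order, the algorithm of Figure 1 has the following properties.*

*(a) It stops, having stored at most $m^n$ rectangles.*

*(b) Every feasible query lies in a stored rectangle.*

*(c) The label of a stored rectangle is an $\epsilon,\epsilon'$-accurate answer to every query in that rectangle.*

**Proof:** (a) Each coordinate of a feasible visited vector is at least $1$ and equals $D/\rho^j$ for an integer $j\ge0$, so it has at most $m$ possible values. Hence there are at most $m^n$ such vectors. Each stores at most one rectangle and queues at most $n$ vectors.

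(b) Let $q$ be feasible. Among the visited vectors that dominate $q$, which include $(D,\dots,D)$, choose a minimal one, $c$. It is feasible, so its front is visited. If $q_i<\ell_i$ for some $i$, the $i$-th front vector would dominate $q$ and be smaller than $c$. Hence $q\in[\ell,c]$, and this rectangle is stored or lies inside a stored one.

(c) For $q\in[\ell,c]$, equation (2), Observation 1 and inequality (1) give
$$C\le\rho\,\ell\le\rho\, q,\qquad V(q)\le V(c)<(1+\epsilon')V(C).$$ ■

The stored solutions also form an approximate Pareto set, the subject of Theorem 1 of [3]. Indeed, for any nonempty $T\subseteq R$, the query $q=w(T)$ returns a set $S$ with $w(S)\le(1+\epsilon)w(T)$ and $p(T)<(1+\epsilon')p(S)$.

### 4.4 Zero Values and Variants

**Zero values.** Suppose that each attribute value is $0$ or at least $1$. Repeated division may now stay feasible forever. The remedy suggested in [3] is one more interval at the bottom of each axis, which we make precise as follows.

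Define $x^-=x/\rho$ for $x\ge1$, and $x^-=-1$ for $x<1$. In (1) and (2), replace each division by $\rho$ with this step, applied coordinatewise. A vector with a negative coordinate is infeasible and has value $0$, so $k$ is again finite. When storing $C$, write its coordinates below $1$ as $0$. This does not change which sets fit $C$.

Theorem 1 then holds with $(m+1)^n$ in place of $m^n$:

- In (a), exactly $m+1$ nonnegative numbers are reachable from $D$ by steps.
- In (b), we still have $\ell_i<c_i$ for feasible $c$, which is all that the argument uses.
- In (c), $\ell$ is $C$ or $C^-$, so $q\ge C^-$. Thus $C_i\le\rho q_i$ whenever $C_i\ge1$, and the other coordinates are stored as $0$. The inequalities for $V$ are unchanged.

**Separate tolerances.** The proof works coordinate by coordinate. If attribute $i$ has its own tolerance $\epsilon_i$, divide that coordinate by $1+\epsilon_i$ and define $m_i$ accordingly. The bound becomes $\prod_i m_i$, or $\prod_i(m_i+1)$ with zeros.

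**Removing the branch.** Theorem 1 and its proof also hold word for word with $\ell=c/\rho^{k+1}$ in (2). The two cases are therefore unnecessary in the algorithm as well as in its analysis.

## 5 Evaluation of the Printed Pseudocode

We now compare Figure 1 with Figure 3 of [3]. Two differences are minor.

First, for the inner loop of *LocateSolution* we follow the text of [3], which divides by $1+\epsilon$ and continues while (1) holds. Second, [3] suppresses only vectors that are currently in the queue, whereas we suppress all repetitions. A repeated visit produces the same rectangle and front, so it stores nothing new. Repetitions are also finite in number, since every front vector lies below its parent and only finitely many feasible vectors can be reached.

The other two differences are corrections, and each is needed for coverage.

### 5.1 An infeasible lower corner

Line (6) of the printed *LocateSolution* returns no rectangle when $c/\rho$ is infeasible, even if $c$ is feasible. We treat this as the case $k=0$, in agreement with the two-case description in the text of [3].

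**Example 3** Let $n=1$, and let $R$ consist of one tuple with attribute value $D=2$. The starting vector $2$ is feasible and $2/\rho$ is not. With line (6) in place the index is empty, so the feasible query $2$ is uncovered. ■

### 5.2 A rectangle that is not stored

The printed *GeneratePartitions* creates a front only when it stores the rectangle. We create the front in either case, as is done in Example 5 of [3]. Without this correction the cover can have a hole, whether or not the first correction is made.

**Example 4** Run the instance of Example 2 with a first-in, first-out queue. The first three visits store
$$[8,16]\times[8,16],\qquad [2,8]\times[4,16],\qquad [4,16]\times[2,8].$$
None of these contains the feasible query $(3,3)$. The queue now holds $(2,16)$, $(8,4)$, $(4,8)$ and $(16,2)$.

The rectangle of $(8,4)$ is $[4,8]\times[2,4]$, which lies inside the third stored rectangle. The rectangle of $(4,8)$ is $[2,4]\times[4,8]$, which lies inside the second. Under the printed rule, neither vector creates a front. The other two vectors, and all their descendants, have a coordinate at most $2$. Hence $(3,3)$ is never covered. ■

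## 6 Related Work

The problem, the algorithm and the three guarantees are due to Guha et al. [3]. Part (a) of our proof is their counting argument. Part (c) merges their two cases through the inequality $C\le\rho\ell$. Part (b) replaces their argument that each iteration passes the still uncovered region on to the queue. That argument does not account for the discarded vectors in Examples 3 and 4.

Papadimitriou and Yannakakis [7] used a geometric grid to obtain small approximate Pareto sets. Herzel et al. [4] showed that keeping the best solution in each grid cell makes one objective exact. Theirs is the simplest proof we know that a suitable family of solutions exists. For attribute values at least $1$, their construction amounts here to solving all $m^n$ grid queries and rounding each incoming query up to the grid. This table meets the requirements of Problem 1, but it is a different index: it does not use $\epsilon'$ to enlarge rectangles where the profit changes slowly.

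Replacing a corner by $n$ copies, each lowered in one coordinate, is also a standard way to maintain a search region in multiobjective optimization. Dächert and Klamroth [2] and Klamroth et al. [5] prove such updates correct by induction over the iterations. Our choice of a minimal vector is the familiar extremal form of induction, and we claim no novelty for the device itself.

More recent work treats one-exact Pareto sets for APX-hard problems [1] and linear programs with parametric right-hand sides [6].

## 7 Conclusions

For positive profits and attribute values that are $0$ or at least $1$, the guarantees of the corrected *GeneratePartitions* rest on three facts. Visited vectors lie on a geometric grid. A feasible query lies in the rectangle of any minimal visited vector above it. Each label is at most one grid step above the lower corner of its rectangle and has nearly the value of the upper corner.

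Like the bound in [3], our size bound does not depend on $\epsilon'$. A natural next question is how much space the profit tolerance saves on a given relation.
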